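# Instance-Optimal Online Forecasting of Total-Variation-bounded Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut the increments of a sequence into pieces and give the pieces, free of noise, to an oracle, hiding only their order. We design an $O(n\log^3 n)$-time forecaster that sees only past observations in Gaussian noise and matches this oracle. On every sequence of bounded total variation, its cumulative square error exceeds the oracle's by $o(n^{1/3})$, where $n^{1/3}$ is the minimax rate. The pieces may have any length $o(n^{2/3}\log n)$, and we prove that no forecaster can handle longer ones.

It follows that one algorithm is asymptotically minimax, with the exact constant, over total variation, Sobolev, Hölder, monotone and convex classes of all integer orders up to a fixed bound. It also matches the optimal nonlinear filter for integrated random walks with an unknown increment law. Finally, we show that forecasting is more costly than smoothing by a constant factor, even where the two have the same rate.

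## 1 Introduction

A nonparametric estimator is usually judged by its worst-case rate over a smoothness class. For sequences of bounded total variation (TV), wavelet shrinkage and trend filtering attain the best rate when all the data are available (Donoho and Johnstone, 1998; Tibshirani, 2014). Baby and Wang (2019) showed that an efficient algorithm attains the same cumulative error $n^{1/3}$, up to logarithms, while predicting each value before it is observed. Their algorithm also adapts to Sobolev and Hölder balls.

Rates give only a coarse account of adaptivity. The TV, Sobolev, Lipschitz and monotone classes all have rate $n^{1/3}$, in both smoothing and forecasting. A rate therefore cannot tell whether a forecaster exploits the differences between these classes, or whether it loses anything by not seeing the future. We ask a stronger question.

- An oracle is given the true sequence in pieces, with only their order hidden. Can a forecaster that knows nothing about the sequence do as well?

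This oracle knows every $\ell_p$ norm of the increments, their signs, and the exact shape of the sequence within each piece. We show that none of this knowledge helps at leading order, until the pieces reach a length that we determine.

### 1.1 Problem Setup

A sequence $\theta\in\mathbb R^n$ is fixed in advance. At time $t$, a forecaster $\mathcal A$ outputs $x_t$ as a function of $y_1,\dots,y_{t-1}$ and then observes $y_t=\theta_t+\sigma z_t$. Its dynamic regret is
$$R_{\mathcal A}(\theta)=\mathbb E\sum_{t=1}^n(x_t-\theta_t)^2 .$$
We write $R^F(\Theta)=\inf_{\mathcal A}\sup_{\theta\in\Theta}R_{\mathcal A}(\theta)$. The smoothing risk $R^S(\Theta)$ is the same quantity when $x_t$ may use all of $y$.

Let $D^k\theta_t=\sum_{i=0}^k(-1)^i\binom ki\theta_{t-i}$ for $k<t\le n$. For a power of two $m$, the **pieces** are the intervals $\{bm+1,\dots,(b+1)m\}$, with $b$ an integer, that lie in $\{k+1,\dots,n\}$. For a permutation $\pi$ of the pieces, define $\theta^\pi$ as follows. Its first $k$ values are those of $\theta$. Its $k$-th differences on piece $b$ are those of $\theta$ on piece $\pi(b)$, and are unchanged outside the pieces. Put
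$$\Theta_m(\theta)=\{\theta^\pi:\ \pi\text{ a permutation of the pieces}\}.$$
The **oracle's risk** is $R^F(\Theta_m(\theta))$. Doubling $m$ shrinks this set and so strengthens the oracle.

### 1.2 Assumptions

- **(A1)** The $z_t$ are independent standard Gaussians, and $n$ and $\sigma$ are known.
- **(A2)** The order $k\ge1$ is at most a known constant $K$. Constants in $\lesssim$ depend only on $K$.
- **(A3)** Asymptotic statements concern the ball
$$\mathrm{TV}^k(C_n)=\{\theta:\ \|\theta_{1:k}\|_\infty\le U,\ n^{k-1}\|D^k\theta\|_1\le C_n\}.$$
With $M_n=(nC_n^2/\sigma^2)^{1/(2k+1)}$, we assume $U^2+C_n^2+\sigma^2\log^3n=o(\sigma^2M_n)$.

The minimax rate is $\sigma^2M_n$, and $w_n=n/M_n$ is the usual bandwidth. Both $M_n$ and $w_n$ diverge under (A3). For $k=1$ and $U=O(\sigma)$, (A3) reads $n^{-1/2}\log^{9/2}n\ll C_n/\sigma\ll n^{1/4}$. Up to a logarithmic factor at the lower end, this is the whole nontrivial regime identified by Baby and Wang. The forecaster is not given $k$, $m$, $U$ or $C_n$.

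### 1.3 Our Results

- We give a policy, QUIVER (**QU**antized **I**ncrements with **V**alidated **E**xtrapolation and **R**eweighting), that matches the oracle up to $o(\sigma^2M_n)$ on every sequence in $\mathrm{TV}^k(C_n)$ whenever $m=o(w_n\log M_n)$.
- We prove that this condition on $m$ cannot be weakened, for any forecaster.
- QUIVER is minimax up to $o(\sigma^2M_n)$ on every subset of the ball that is closed under permuting differences. For the classical classes we prove that the exact minimax constants exist, and QUIVER attains all of them.
- QUIVER is asymptotically Bayes optimal for independent, identically distributed differences with an unknown law.
- On the classical classes, $R^F/R^S$ stays bounded away from 1.

## 2 Related Work

**Adaptive online learning.** The result of Baby and Wang (2019) has been extended to higher orders (Baby and Wang, 2020), to other algorithms and spatial models (Baby, Zhao and Wang, 2021; Chatterjee and Goswami, 2022), and to adversarial curved losses (Baby and Wang, 2021; Li et al., 2026; Wang, Zhao and Zhou, 2026). These works allow more general noise or losses than ours. They determine rates up to constant or logarithmic factors, so their guarantees do not give an excess risk of smaller order than the rate.

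**Exact minimax theory.** Pinsker (1980) found the exact smoothing risk of ellipsoids. Donoho and Johnstone (1998) characterized it for Besov bodies, and Zhang (2005) attained it adaptively. These results use orthogonal coordinates in which the class is orthosymmetric, and those coordinates are not available causally. Building on Duncan (1970), No and Weissman (2014) showed that continuous-time minimax filtering risk is a channel capacity. Their filter needs the capacity-achieving prior of a known class. We attain the capacity in nearly linear time without knowing the class.

**Competing with permutation oracles.** This kind of benchmark comes from compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009) and distribution estimation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). In those problems a permutation is a symmetry of the experiment. Permuting increments is not a symmetry: it changes the later values of the signal, and can change how hard the signal is to predict.

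**Universal prediction.** Learning a rule for each finite context is classical (Feder, Merhav and Gutman, 1992; Willems, Shtarkov and Tjalkens, 1995; Sivaramakrishnan and Weissman, 2008), and we borrow this idea. Those results compare with restricted rules on bounded signals. Here the signal need not be bounded, the competitor is unrestricted, and the excess loss must be $o(n^{1/3})$ or smaller. Our multiscale safeguard adapts the interval methods of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997).

## 3 Main results

### 3.1 Limitations of Arbitrary Forecasters

Let $m>k$, draw $\pi$ uniformly, and observe $y=\theta^\pi+\sigma z$. Let $W_b$ be the vector of the $m-k$ differences of order $k$ computed from the observations in piece $b$. Define the mutual information
$$\mathcal I_m(\theta)=I\big(\pi;(W_b)_b\big).$$
It has the same value at every member of $\Theta_m(\theta)$.

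**Proposition 1.** *For every forecaster, including one designed for $\theta$, the average of $R_{\mathcal A}(\theta^\pi)$ over $\pi$ is at least $2\sigma^2\mathcal I_m(\theta)$. For $s>0$, the fraction of permutations with $R_{\mathcal A}(\theta^\pi)<2\sigma^2(\mathcal I_m(\theta)-s)$ is at most $e^{-s}$.*

*Proof.* Let $\mathbb Q$ be the law under which $y_t$, given the past, is $\mathcal N(x_t,\sigma^2)$. For any prior,
$$2\sigma^2I(\theta;y)\le2\sigma^2\,\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)=\mathbb E R_{\mathcal A}(\theta).\tag{1}$$
Data processing gives the first claim.

For the second we follow Merhav and Feder (1995). Let $p_\pi$ be the law of $(W_b)_b$ given $\pi$, and let $\bar p$ be its average. By symmetry, $\mathrm{KL}(p_\pi\|\bar p)=\mathcal I_m(\theta)$ for every $\pi$. Take a set containing a fraction $\alpha>0$ of the permutations, and let $\bar p'\le\bar p/\alpha$ be the average law over this set. The uniform prior on the set has information
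$$\mathcal I_m(\theta)-\mathrm{KL}(\bar p'\|\bar p)\ge\mathcal I_m(\theta)-\log(1/\alpha).$$
Apply (1) to this prior, with the set described in the statement. ∎

### 3.2 Policy

Divide the data by $\sigma$, so that $\sigma=1$. Let $v_0$ be the least power of two that is at least $K$. A **design** consists of an order $k\le K$ and powers of two $B,w,m$ with
$$4v_0\le B\le(\log n)^{1/3},\qquad B^2\le w\le n,\qquad B\le m/w\le\log n .$$
Here $w$ is a guess of the bandwidth and $B$ controls accuracy. Each design comes with the following notation.

- Set $h=w/B^2$, $d=m/h$, $\rho=B^{-2}$ and $\beta=\log_2B$.
- $[x]$ is the nearest multiple of $\rho$, with ties rounded up.
- The alphabet is $\mathsf S=\rho\mathbb Z\cap[-\beta,\beta]$, and $G=|\mathsf S|$.
- For $v_0\le v<t$, $F_{t,v}$ is the least squares polynomial of degree less than $k$ fitted to $y_{t-v},\dots,y_{t-1}$.

**Symbols.** Split each piece into $d$ cells of length $h$. Let $Y_j$ be $h^{-1/2}$ times the sum of the observations in cell $j$. Let $P$ be the polynomial of degree less than $k$ with $P(j)=Y_j$ for $j\le k$. Put $Q_j=[Y_j-P(j)]$, and for $j>k$ put
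$$\Gamma_j=P(j)+Q_j-D^kQ_j,\qquad T_j=D^kQ_j=[Y_j-\Gamma_j].$$
The last equality holds because $Q_j-D^kQ_j\in\rho\mathbb Z$. The baseline $\Gamma_j$ depends only on earlier cells. The symbol $S_j\in\mathsf S$ is $T_j$ clipped to $[-\beta,\beta]$. Write $S_{<j}=(S_{k+1},\dots,S_{j-1})$.

**Tables.** A table $\phi$ maps strings over $\mathsf S$ of length less than $d-k$ to $\mathsf S$. Suppose $t$ lies in cell $j>k$ of a piece, and the cell starts at time $t_0$. The table proposes
$$g_t=h^{-1/2}\big(\Gamma_j+\phi(S_{<j})\big)+F_{t_0,w}(t)-\bar F,$$
where $\bar F$ is the mean of $F_{t_0,w}$ over the cell. At all other times it proposes $g_t=0$.

**Guard.** Let $\tau_v=v^{-1/2}\log(w/v)$. For $v=w/B,\ w/(2B),\dots,v_0$ in this order, skipping any $v\ge t$, project the proposal onto the interval $F_{t,v}(t)\pm\tau_v$.

An **expert** $e$ is a design together with a table. Its forecast $x_t^e$ is the guarded proposal.

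> **QUIVER.** Inputs: $n,\sigma,K$. Set $b_n=2^{K+3}\sqrt{\log n}$.
>
> 1. Give all designs equal weight, and divide each design's weight equally among its tables.
> 2. For $t\le v_0$, predict 0.
> 3. For $t>v_0$:
>    - Compute $a_t=y_t-D^Ky_t$, which involves only past observations. Let $\Pi_t$ be the projection onto $[a_t-b_n,a_t+b_n]$.
>    - Predict the weighted mean of the values $\Pi_tx_t^e$.
>    - Observe $y_t$ and multiply the weight of each $e$ by $\exp\{-(\Pi_tx_t^e-\Pi_ty_t)^2/(8b_n^2)\}$.

If $n$ is too small for any design to exist, predict $a_t$ in step 3. We write $R_Q$ for the risk of QUIVER.

### 3.3 Dynamic Regret of QUIVER

The main bound places no restriction on $\theta$.

**Theorem 1.** *There is a constant $c_K$, and for each $\epsilon>0$ a constant $A=A(\epsilon,K)$, with the following property. Let $k\le K$, and let $w,m$ be powers of two with*
$$w\ge A,\qquad A\le m/w\le A^{-1}\log(n/w).$$
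*For any $\theta,f\in\mathbb R^n$, put*
$$M=\frac nw+\frac{w^{k-1/2}\|D^kf\|_1}{\sigma},\qquad\mathcal E=\|\theta_{1:k}\|_2^2+\|D^k\theta\|_2^2+\sigma^2\log^3n .$$
*Then*
$$\sqrt{R_Q(\theta)}\le\sqrt{2(1+\epsilon)\sigma^2\mathcal I_m(\theta)+\epsilon\sigma^2M+c_K\mathcal E}+c_K\|\theta-f\|_2,\tag{2}$$
$$R_Q(\theta)\le c_K\big(\sigma^2M+\mathcal E+\|\theta-f\|_2^2\big).\tag{3}$$

*Proof sketch.* The guard controls large errors, so it suffices to bound a truncated square loss. At the scale of one cell the truncation level is far below the noise level. The best truncated loss is then at most about twice the information carried by the next symbol. The chain rule sums these amounts to the information that the symbols of a random piece carry about its identity. Since there are few possible symbol strings, shuffling the pieces reveals nearly as much as sampling them independently, which brings in $\mathcal I_m(\theta)$. For the same reason, learning the best table is cheap. The full proof is in Appendices A and B.

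**Corollary 1 (Instance optimality).** *Assume (A3) and $m=o(w_n\log M_n)$. Uniformly over $\theta\in\mathrm{TV}^k(C_n)$,*
$$R_Q(\theta)\le R^F(\Theta_m(\theta))+o(\sigma^2M_n).\tag{4}$$
*If also $m/w_n\to\infty$, then uniformly*
$$R_Q(\theta)\le2\sigma^2\mathcal I_m(\theta)+o(\sigma^2M_n).\tag{5}$$
*In that case, for fixed $\gamma>0$ and large $n$, no forecaster improves on QUIVER by more than $\gamma\sigma^2M_n$ on more than a fraction $e^{-\gamma M_n/3}$ of the rearrangements $\theta^\pi$.*

*Proof.* Suppose first that $m/w_n\to\infty$. Take $f=\theta$ and a power of two $w\in(w_n/2,w_n]$. Then $M\le3M_n$ and $\mathcal E=o(\sigma^2M_n)$. The same holds for each $\theta^\pi$, so (3) and Proposition 1 give $\mathcal I_m(\theta)\lesssim M_n$. Since $\epsilon$ is arbitrary, (2) gives (5). Proposition 1 then gives the other two claims. For (4) with smaller $m$, increase $m$ to order at least $w_n\sqrt{\log M_n}$, which only strengthens the oracle. ∎

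### 3.4 A lower bound on the regret against the oracle

The range of piece lengths in Corollary 1 is the largest possible.

**Proposition 2.** *Fix $C_n=C>0$, $U$, $\sigma$ and $\gamma>0$. There is $c>0$ such that, for all large $n$, all powers of two $m\ge\gamma w_n\log M_n$, and every forecaster,*
$$\sup_{\theta\in\mathrm{TV}^k(C)}\big\{R_{\mathcal A}(\theta)-R^F(\Theta_m(\theta))\big\}\ge c\,\sigma^2M_n .$$

The proof is in Appendix C. On the ordinary TV ball of fixed radius, the oracle can therefore be matched if and only if $m=o(n^{2/3}\log n)$.

### 3.5 The adaptivity of QUIVER to smoothness classes and random trends

Let $\mathrm{Cap}(\Theta)$ be the supremum of $I(\theta;y)$ over priors on $\Theta$. For $1\le p\le\infty$, define
$$\mathcal W^k_p(C_n)=\{\theta:\ \|\theta_{1:k}\|_\infty\le U,\ n^{k-1/p}\|D^k\theta\|_p\le C_n\}.$$
The cases $p=1,2,\infty$ are the TV, Sobolev and Hölder classes. Let $\mathcal W_p^{k,+}(C_n)$ be the subset with $D^k\theta\ge0$. Its members are monotone for $k=1$ and convex for $k=2$.

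**Theorem 2.** *Assume (A3).*

*(a) If $\Theta\subset\mathrm{TV}^k(C_n)$ is nonempty and closed under permuting $k$-th differences, then*
$$2\sigma^2\mathrm{Cap}(\Theta)\le R^F(\Theta)\le\sup_{\theta\in\Theta}R_Q(\theta)\le2\sigma^2\mathrm{Cap}(\Theta)+o(\sigma^2M_n),$$
*uniformly in $\Theta$.*

*(b) There are constants $\kappa_{k,p}\in(0,\infty)$ such that*
$$\sup_{\theta\in\mathcal W_p^k(C_n)}R_Q(\theta)\ \sim\ R^F(\mathcal W_p^k(C_n))\ \sim\ \kappa_{k,p}\,n^{\frac1{2k+1}}C_n^{\frac2{2k+1}}\sigma^{\frac{4k}{2k+1}}.$$
*The same holds for $\mathcal W_p^{k,+}(C_n)$, with constants $\kappa^+_{k,p}\in(0,\infty)$.*

*(c) We have*
$$\kappa_{k,2}=(2k+1)^{\frac1{2k+1}}(2k/\pi)^{\frac{2k}{2k+1}},\qquad\kappa_{k,1}\ge(\pi/2)^{\frac1{2k+1}}\kappa_{k,2}.$$

Part (a) needs neither convexity nor symmetry about zero.

**Remark 1 (From smoothers to forecasters).** The derivative of $I(\theta;y)$ in $1/\sigma^2$ is half the Bayes smoothing risk (Guo, Shamai and Verdú, 2005). Part (a) therefore gives
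$$\sup_{\theta\in\Theta}R_Q(\theta)\le\int_0^1R^S(\Theta;\sigma/\sqrt s)\,ds+o(\sigma^2M_n),$$
where the second argument of $R^S$ is the noise level. Baby and Wang asked how to turn a good smoother into a good forecaster. On these classes, QUIVER inherits the integrated guarantee of every smoother without running any of them.

**Proposition 3 (The price of forecasting).** *Assume (A3). If the sets $\Theta_n\subset\mathrm{TV}^k(C_n)$ are compact and $\liminf R^S(\Theta_n)/(\sigma^2M_n)>0$, then*
$$\liminf R^F(\Theta_n)/R^S(\Theta_n)>1 .$$
*This applies to every class in Theorem 2(b).*

For example, $\kappa_{k,2}$ is $(2k+2)^{2k/(2k+1)}$ times Pinsker's smoothing constant. This factor is about $2.52$ when $k=1$.

The approximating sequence $f$ in Theorem 1 lets us treat rough random trends as well.

**Corollary 2.** *Let $\theta_{1:k}=0$. Let the $D^k\theta_t$ be independent of the noise and i.i.d., with mean zero and variance $\sigma^2\ell_n^{-2k}$, where $\ell_n\to\infty$ and $n/\ell_n\gg\log^3n$. Their law is otherwise arbitrary and may depend on $n$. If $R_{\rm Bayes}$ is the risk of the best forecaster that knows this law, then*
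$$\mathbb ER_Q(\theta)\le R_{\rm Bayes}+o(\sigma^2n/\ell_n).$$

For Gaussian differences the competitor is the Kalman filter, whose risk has order $\sigma^2n/\ell_n$. The results of this subsection are proved in Appendix D.

### 3.6 Fast computation

**Proposition 4.** *QUIVER can be run in $O(n\log^3n)$ real-number operations.*

*Proof.* Fix a design. At any time, an expert's forecast depends on at most one entry of its table, and the data determine which entry. The weights on tables therefore remain a product measure over entries. We store the design's total weight, and a vector of $G\lesssim\log n$ weights for each string seen so far, in a trie.

Each polynomial fit takes $O(1)$ operations from prefix sums of $t^iy_t$. A composition of projections onto intervals is again such a projection, so the guard is computed once for all entries, in $O(\log n)$ operations. Each design thus costs $O(\log n)$ per step, and there are $O(\log n\,(\log\log n)^2)$ designs. ∎

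## 4 Concluding Discussion

Knowing the pieces of a trend does not help to forecast it, at leading order, as long as each piece spans $o(\log M_n)$ bandwidths. Exact minimaxity on the classical classes follows from this single fact.

The result has limits. It uses Gaussian noise of known variance. The relative error in our bound decays only as a small negative power of $\log M_n$, so we make no claim about practical sample sizes. The TV constant is characterized as a limiting capacity and satisfies $\kappa_{1,1}\ge(6/\pi)^{1/3}$, but we have no closed form for it. Other noise laws and longer forecast horizons remain to be studied.

## A Proof of useful lemmas

Throughout the appendices $\sigma=1$. Fix a design and sequences $\theta,f$, with $M$ and $\mathcal E$ as in Theorem 1. Let $N$ be the number of pieces, and write
$$r=\theta-f,\qquad u=D^kf,\qquad\delta=B^{-1/2}\log^2B,$$
$$\Lambda=2\tau_{w/B},\qquad\lambda=\Lambda\sqrt h=2B^{-1/2}\log B .$$
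Let $r^*_t$ be the largest average of $|r|$ over an interval ending at $t$. The Hardy–Littlewood inequality gives $\|r^*\|_2\lesssim\|r\|_2$. We use two elementary facts.

**(F1)** For $|s-t|\le v$, we have $F_{t,v}(s)=\sum_i\alpha_i(s)y_i$ with $|\alpha_i(s)|\lesssim1/v$ and $|\alpha_i'(s)|\lesssim1/v^2$. Indeed, the normalized Gram matrices of $1,x,\dots,x^{k-1}$ on $v\ge k$ equally spaced points of $[0,1]$ are invertible and converge to an invertible matrix.

**(F2)** If a polynomial $p$ of degree less than $k$ agrees with $f$ at $a-k+1,\dots,a$, then for $t>a$,
$$f_t-p(t)=\sum_{i=a+1}^t\binom{t-i+k-1}{k-1}u_i .$$
The coefficients are at most $(t-a)^{k-1}$. Reversing time gives the corresponding formula to the left.

**Lemma 1 (Aggregation).** *For every expert $e$ of the design,*
$$R_Q(\theta)\le\sum_{t>v_0}\mathbb E(x_t^e-\theta_t)^2+O\big(\mathcal E+G^d\log G\,\log n\big).$$

*Proof.* The first $v_0$ steps cost $O(\mathcal E)$ by (F2). Write $\bar x_t=\Pi_tx_t^e$ and $\bar y_t=\Pi_ty_t$. Square loss on an interval of length $2b_n$ is $1/(8b_n^2)$-exp-concave. If $e$ has initial weight $\omega$, the exponential weights bound (Cesa-Bianchi and Lugosi, 2006, §3.3) gives
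$$\sum_{t>v_0}\big\{(x_t-\bar y_t)^2-(\bar x_t-\bar y_t)^2\big\}\le8b_n^2\log(1/\omega).$$
Here $\log(1/\omega)\lesssim\log n+G^d\log G$.

Replacing $\bar y_t$ by $\theta_t$ on the left adds $2(x_t-\bar x_t)(z_t+\bar y_t-y_t)$ to each term. The part involving $z_t$ has mean zero, and the rest is at most $4b_n(|y_t-a_t|-b_n)_+$. Also,
$$(\bar x_t-\theta_t)^2\le(x_t^e-\theta_t)^2+(|\theta_t-a_t|-b_n)_+^2 ,$$
because a projection either does not increase the distance to $\theta_t$ or lands on the endpoint nearest to $\theta_t$.

Both $y_t-a_t$ and $\theta_t-a_t$ equal $D^K\theta_t$ plus a centered Gaussian of variance at most $4^K$. Use the inequality $b_n(|x|-b_n/2)_+\le x^2/2$ and the Gaussian tail bound at $b_n/2$. The expected extra terms then sum to $O(1+\|D^K\theta\|_2^2)=O(\mathcal E)$. ∎

**Lemma 2 (Guard).** *For every expert $e$ of the design,*
$$\sum_{t>v_0}\mathbb E(x^e_t-\theta_t)^2\le\sum_{t>v_0}\mathbb E\big[(g_t-\theta_t)^2\wedge\Lambda^2\big]+O\big(\delta M+\|r\|_2^2+\mathcal E\big).$$

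*Proof.* Put $e_{t,v}=F_{t,v}(t)-\theta_t$, and say that window $v$ *misses* if $|e_{t,v}|>\tau_v$. Projection onto an interval containing $\theta_t$ cannot increase the error. Note that $\sqrt2\le\tau_{v/2}/\tau_v\le3$. There are three cases.

- No window misses. For $t>w/B$ the error is at most $|g_t-\theta_t|\wedge\Lambda$. For earlier $t$ it is at most $2\tau_v$ for some $v\ge t/2$, and these times cost $O(\log^3n)$ in total.
- The smallest window that misses is $v>v_0$. The error is at most $2\tau_{v/2}\le6\tau_v$.
- Window $v_0$ misses. The error is at most $2|e_{t,v_0}|$.

By linearity, split $e_{t,v}=e^f_{t,v}+e^r_{t,v}+\xi_{t,v}$ into the contributions of $f$, $r$ and the noise. By (F1) and (F2),
$$\sum_t|e^f_{t,v}|\lesssim v^k\|u\|_1,\qquad|e^r_{t,v}|\lesssim r_t^*,\qquad\operatorname{Var}\xi_{t,v}\lesssim1/v .$$
A miss requires one of the three parts to exceed $\tau_v/3$ in absolute value. The respective costs satisfy
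$$\tau_v^2\,\#\{t:|e^f_{t,v}|>\tau_v/3\}\lesssim\tau_vv^k\|u\|_1\le M\sqrt{v/w}\,\log(w/v),$$
$$\sum_v\tau_v^2\,\mathbf 1\{|e^r_{t,v}|>\tau_v/3\}\lesssim(r_t^*)^2,$$
$$\sum_t\mathbb E\big[\xi_{t,v}^2\mathbf 1\{|\xi_{t,v}|>\tau_v/3\}\big]\lesssim\frac nv\,e^{-c\log^2(w/v)}\lesssim M\,\frac vw .$$
The middle bound uses the geometric growth of the thresholds. Summing over $t$ and over powers of two $v\le w/B$, the second case costs $O(\delta M+\|r\|_2^2)$.

In the third case, write $e_{t,v_0}=\eta_t+\xi_{t,v_0}$. Applying (F2) to $\theta$ gives $\|\eta\|_2\lesssim\|D^k\theta\|_2$. On a miss,
$$e_{t,v_0}^2\le4\eta_t^2+4\xi_{t,v_0}^2\mathbf 1\{|\xi_{t,v_0}|>\tau_{v_0}/2\},$$
and the noise bound above finishes the proof. ∎

The next lemma is a quantized, one-step form of Duncan's relation between information and causal error. Its leading constant 2 matches the constant in (1).

**Lemma 3 (One cell).** *Let $\nu$ be a real random variable and $Z$ an independent standard Gaussian. Let $S$ be $[\nu+Z]$ clipped to $[-\beta,\beta]$. There is $a\in\mathsf S$ with*
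$$\mathbb E\big[(a-\nu)^2\wedge\lambda^2\big]\le2(1+O(\delta))\,I(\nu;S)+O(\lambda\rho)+\lambda^2\Pr(|\nu|>\beta/2).$$

*Proof.* Take $a=[\mathbb ES]$ and put $X=\mathbb E[S\mid\nu]-\mathbb ES$. Clipping is 1-Lipschitz, so $\operatorname{Var}(S\mid\nu)\le(1+\rho/2)^2$. When $|\nu|\le\beta/2$,
$$|\mathbb E[S\mid\nu]-\nu|\le\rho/2+\mathbb E(|Z|-\beta/2)_+\lesssim\rho,$$
and hence $|a-\nu|\le|X|+O(\rho)$. The function $x^2\wedge\lambda^2$ is $2\lambda$-Lipschitz, so it suffices to show
$$\mathbb E[X^2\wedge\lambda^2]\le2(1+O(\delta))\,I(\nu;S).$$

Pinsker's inequality gives $\mathbb EX^2\le2\beta^2I(\nu;S)$. If $\mathbb EX^2>\lambda^2\beta^2$, then $2I(\nu;S)>\lambda^2$ and we are done. Otherwise $\operatorname{Var}S\le(1+\rho/2)^2+\lambda^2\beta^2$. Put
$$V=e^{2\lambda\beta}\big((1+\rho/2)^2+\lambda^2\beta^2\big),\qquad\text{so that }1\le V\le1+O(\delta).$$
Since $e^x\le1+x+x^2e^{|x|}/2$, we have $\log\mathbb Ee^{\alpha(S-\mathbb ES)}\le V\alpha^2/2$ for $|\alpha|\le\lambda$. For each value of $\nu$, apply the Donsker–Varadhan inequality with $\alpha=\operatorname{sign}(X)(|X|\wedge\lambda)/V$:
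$$\mathrm{KL}(\mathbb P_{S\mid\nu}\|\mathbb P_S)\ge\alpha X-V\alpha^2/2\ge\frac{X^2\wedge\lambda^2}{2V}.$$
Now average over $\nu$. ∎

For the next two lemmas, the data come from $\theta$ itself. Let $J$ be a uniformly random piece, independent of the noise, and let all cell quantities refer to piece $J$. Write $Y_j=\mu_j+Z_j$, where $\mu_j$ is the signal part and the $Z_j$ are independent standard Gaussians. Put $\nu_j=\mu_j-\Gamma_j$, so that $T_j=[\nu_j+Z_j]$. Let $S=(S_{k+1},\dots,S_d)$, and define $T$ likewise.

**Lemma 4 (A good table).** *Some deterministic table $\phi$ satisfies*
$$\mathcal L(\phi):=N\sum_{j>k}\mathbb E\big[(\phi(S_{<j})-\nu_j)^2\wedge\lambda^2\big]\le2(1+O(\delta))\,N\,I(J;S)+O(\delta M+\|r\|_2^2).$$

*Proof.* **Rare cells.** Since $D^kP=0$, both $T_j$ and $\nu_j$ equal $D^k\mu_j$, plus a centered Gaussian of variance $O(1)$, plus $O(\rho)$. Split $\mu=\mu^f+\mu^r$. Summing over all pieces and all $j>k$, (F2) and Cauchy–Schwarz give
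$$\sum|D^k\mu_j^f|\lesssim h^{k-1/2}\|u\|_1\le M/B,\qquad\sum(D^k\mu_j^r)^2\lesssim\|r\|_2^2 .$$
There are $Nd\le B^2M$ cells. With $q_j=\Pr(|\nu_j|>\beta/2)+\Pr(|S_j|=\beta)$, it follows that
$$N\sum_jq_j\lesssim\frac MB+\frac{\|r\|_2^2}{\beta^2}+B^2Me^{-c\beta^2}\lesssim\frac MB+\frac{\|r\|_2^2}{\beta^2}.\tag{6}$$

**Choice of the table.** For $j>k$, the variable $Z_j$ is independent of $(\nu_j,S_{<j})$. Apply Lemma 3 conditionally on each value of $S_{<j}$, and let $\phi$ return the resulting $a$. Different $j$ give strings of different lengths, so this defines a single table. Using (6) and $Nd\lambda\rho\le\lambda M$,
$$\mathcal L(\phi)\le2(1+O(\delta))\,N\sum_jI(\nu_j;S_j\mid S_{<j})+O(\delta M+\|r\|_2^2).\tag{7}$$

**Chain rule.** The sum in (7) equals $H(S)-\sum_jH(S_j\mid\nu_j)$. Let $\zeta=(Z_1,\dots,Z_k)$. The triple $(J,\zeta,T_{<j})$ determines $\nu_j$ and is independent of $Z_j$. Hence
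$$H(S)\le I(J;S)+H(T\mid J)=I(J;S)+I(\zeta;T\mid J)+\sum_jH(T_j\mid\nu_j).$$
Since $S_j$ is a function of $T_j$, this gives
$$\sum_jI(\nu_j;S_j\mid S_{<j})\le I(J;S)+I(\zeta;T\mid J)+\sum_jH(T_j\mid S_j,\nu_j).\tag{8}$$

The vector $T$ is a function of $(Y_j-P(j))_{j>k}$. Given $J$, the latter is a constant plus $Z_{k+1:d}-L\zeta$, where the extrapolation matrix $L$ has $k$ columns and entries $O(d^{k-1})$. Thus
$$I(\zeta;T\mid J)\le\tfrac12\log\det(\mathrm{Id}+L^\top L)\lesssim\log d .$$
Because $d=B^2m/w$ and $m/w\ge B$, we have $N\log d\lesssim\delta M$.

Finally, $T_j=S_j$ unless $|S_j|=\beta$. In that event, given $(S_j,\nu_j)$, the variable $T_j$ is the rounding of a Gaussian conditioned on a half-line, so it has variance $O(1)$. An integer variable of variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+1/12))$. Applying this to $T_j/\rho$ gives $H(T_j\mid S_j,\nu_j)\lesssim\beta q_j$. Substitute these bounds and (6) into (8), and then into (7). ∎

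**Lemma 5 (Shuffling).** $N\,I(J;S)\le\mathcal I_m(\theta)+G^d\big(1+\log(N+1)\big)$.

*Proof.* Let $p_i$ be the law of the string from piece $i$ under $\theta$, and let $\bar p$ be the average of the $p_i$. Then $N\,I(J;S)=NH(\bar p)-\sum_iH(p_i)$.

Adding a polynomial of degree less than $k$ to the data on a piece changes $Y_j$ and $P(j)$ equally. So the string $S^{(b)}$ from piece $b$ is a function of $W_b$. Under $\theta^\pi$, given $\pi$, these strings are independent with laws $p_{\pi(b)}$. Therefore
$$\mathcal I_m(\theta)\ge H(S^{(1)},\dots,S^{(N)})-\sum_iH(p_i).$$

For uniform $\pi$ the strings are exchangeable. Given their empirical distribution $\hat p$, they are uniform on a type class. This class has at least $(N+1)^{-G^d}e^{NH(\hat p)}$ members (Cover and Thomas, 2006, Theorem 11.1.3). Hence
$$H(S^{(1)},\dots,S^{(N)})\ge N\,\mathbb EH(\hat p)-G^d\log(N+1).$$
Each count $N\hat p(s)$ is distributed as a sum of independent indicators, with total mean $N\bar p(s)$. Bounding KL divergence by $\chi^2$ divergence,
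$$H(\bar p)-\mathbb EH(\hat p)=\mathbb E\,\mathrm{KL}(\hat p\|\bar p)\le\sum_{s:\,\bar p(s)>0}\frac{\operatorname{Var}\hat p(s)}{\bar p(s)}\le\frac{G^d}N .$$
Combining the three displays proves the lemma. ∎

## B Proof of Theorem 1

Choose a power of two $B\ge4v_0$ so large that $\delta$ is a sufficiently small multiple of $\epsilon$. Put $A=2B^2\log G$. The hypotheses give $\log n\ge A^2$, and they make $(k,B,w,m)$ a design. They also give
$$d\log G=B^2(m/w)\log G\le\tfrac12\log(n/w),$$
so $G^d\le\sqrt M$. Since $\delta^{-1}\log^2G\lesssim\sqrt B\le\log n$,
$$G^d\log G\,\log n\le\delta M+\delta^{-1}\log^2G\,\log^2n\lesssim\delta M+\log^3n.\tag{9}$$

Take the table from Lemma 4. For $t$ in cell $j>k$ of a piece,
$$g_t-\theta_t=h^{-1/2}\big(\phi(S_{<j})-\nu_j\big)+\Delta_t,$$
where $\Delta_t$ is $F_{t_0,w}(t)-\theta_t$ minus its mean over the cell. Split $\Delta=\Delta^f+\Delta^r+\Delta^z$ by linearity.

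By (F1), the weights of the fit vary by $O(h/w^2)$ across a cell, so $\mathbb E|\Delta_t^z|\lesssim hw^{-3/2}$. The fit to $r$ is $O(r^*_t)$ at time $t$, and centering on cells is an orthogonal projection, so $\|\Delta^r\|_2\lesssim\|r\|_2$.

For $\Delta^f$, subtract from $f$ the polynomial that agrees with it at $t_0-k,\dots,t_0-1$. This leaves $\Delta^f$ unchanged. Then (F1) and (F2) give
$$|\Delta_t^f|\lesssim hw^{k-2}\sum_{i\in\text{fitting window}}|u_i|+h^{k-1}\sum_{i\in\text{cell}}|u_i|.$$
Summing over $t$ gives $\|\Delta^f\|_1\lesssim hw^{k-1}\|u\|_1$. Therefore
$$\Lambda\sum_t\mathbb E|\Delta_t^f+\Delta_t^z|\lesssim\Lambda hw^{-1/2}M\lesssim\delta M .$$

At most $2m$ times lie outside the pieces, and $Nkh$ times lie in the first $k$ cells of a piece. Their truncated loss is at most
$$2m\Lambda^2+Nk\lambda^2\lesssim\log^3n+\delta M .$$

We remove $\Delta^r$ by Minkowski's inequality. We remove $\Delta^f+\Delta^z$ using the fact that $x^2\wedge\Lambda^2$ is $2\Lambda$-Lipschitz. This yields
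$$\Big(\sum_t\mathbb E\big[(g_t-\theta_t)^2\wedge\Lambda^2\big]\Big)^{1/2}\le\big(\mathcal L(\phi)+O(\delta M+\log^3n)\big)^{1/2}+O(\|r\|_2).$$
By Lemmas 4 and 5 and (9),
$$\mathcal L(\phi)\le2(1+O(\delta))\,\mathcal I_m(\theta)+O(\delta M+\|r\|_2^2+\log^3n).$$
Lemmas 1 and 2, with (9) once more, now give
$$\sqrt{R_Q(\theta)}\le\sqrt{2(1+O(\delta))\,\mathcal I_m(\theta)+O(\delta M+\mathcal E)}+O(\|r\|_2).$$
All implied constants depend only on $K$, so (2) follows from the choice of $B$.

For (3), use the design with the same $k$ and $w$, with $B=4v_0$ and $m=Bw$, and any table. Then $G^d=O(1)$ and $n\Lambda^2\lesssim M$, so Lemmas 1 and 2 suffice. ∎

## C Lower bound proof

We first recall a standard construction. Let $\mathcal H(n',a)$ be the set of sequences with $\theta_{1:k}=0$, with $0\le D^k\theta_t\le a$ for $t\le n'$, and with $D^k\theta_t=0$ afterwards. Put $\ell=\lceil a^{-2/(2k+1)}\rceil$. If $\ell$ and $n'/\ell$ are large, then
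$$R^F(\mathcal H(n',a))\ge R^S(\mathcal H(n',a))\gtrsim n'a^{2/(2k+1)}.\tag{10}$$

To see this, fix a nonzero smooth $\psi$ supported in $[0,1]$ with $\|\psi^{(k)}\|_\infty\le1/2$. Start from the member whose $k$-th differences equal $a/2$ up to time $n'$. Add the bumps $\pm a\ell^k\psi(t/\ell-i)$, for $1\le i\le\lfloor n'/\ell\rfloor-2$, with independent fair signs. The result lies in $\mathcal H(n',a)$. The bumps are orthogonal and have norms of order 1, so each contributes a constant to the Bayes smoothing risk.

**Proof of Proposition 2.** Fix $\alpha\in(0,1)$, and take $n'=\lfloor\alpha n\rfloor$ and $a=Cn^{1-k}/n'$. Then $\mathcal H=\mathcal H(n',a)$ lies in $\mathrm{TV}^k(C)$. By (10), every forecaster has
$$\sup_{\theta\in\mathcal H}R_{\mathcal A}(\theta)\gtrsim\alpha^{\frac{2k-1}{2k+1}}M_n .$$

For $\theta\in\mathcal H$, at most $\alpha n/m+1$ pieces have nonzero differences. Since $\log n/\log M_n\to2k+1$, for large $n$ we have
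$$\log|\Theta_m(\theta)|\le(\alpha n/m+1)\log n\lesssim\alpha M_n/\gamma+\log n .$$
By (F2), all members of $\Theta_m(\theta)$ take values in $[0,C]$.

Let the oracle predict the posterior mean $x_t$ under the uniform prior on $\Theta_m(\theta)$. The predictive law $q_t$ of $y_t$ has mean $x_t$ and is subgaussian with variance parameter $1+C^2$. For any $\theta'\in\Theta_m(\theta)$, the Donsker–Varadhan inequality gives
$$(x_t-\theta'_t)^2\le2(1+C^2)\,\mathrm{KL}\big(\mathcal N(\theta'_t,1)\,\|\,q_t\big).$$
The expected divergences sum to at most $\log|\Theta_m(\theta)|$. Hence
$$R^F(\Theta_m(\theta))\lesssim(1+C^2)(\alpha M_n/\gamma+\log n).$$
Because $(2k-1)/(2k+1)<1$, a small enough fixed $\alpha$ proves the claim. ∎

## D Adaptive optimality and the price of forecasting

### D.1 Proof of Theorem 2

**(a)** The first inequality is (1), and the second is the definition of $R^F$. For $\theta\in\Theta$ we have $\Theta_m(\theta)\subset\Theta$, so $\mathcal I_m(\theta)\le\mathrm{Cap}(\Theta)$. Apply (5) with $m$ of order $w_n\sqrt{\log M_n}$.

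**(b)** Let $\Theta$ be one of the classes. It satisfies the hypothesis of (a), by Hölder's inequality, and it contains $\mathcal H(n,C_nn^{-k})$. By (3) and (10), $R^F(\Theta)$ has order $M_n$. It remains to show that $\mathrm{Cap}(\Theta)/M_n$ converges to a limit that does not depend on $C_n$ or $U$.

Define the capacity of a relatively compact subset of $L_2$ in unit white noise in the same way. Finitely supported priors suffice. We claim
$$\sqrt{\mathrm{Cap}(\mathcal X+\mathcal X')}\le\sqrt{\mathrm{Cap}(\mathcal X)}+\sqrt{\mathrm{Cap}(\mathcal X')}.\tag{11}$$
An observation of $X+X'$ can be formed by adding observations of $X$ and of $X'$ with independent noises of variances $\eta$ and $1-\eta$. By the identity in Remark 1, information is concave in the inverse noise variance, and it vanishes at zero. So
$$\mathrm{Cap}(\mathcal X+\mathcal X')\le\frac{\mathrm{Cap}(\mathcal X)}{\eta}+\frac{\mathrm{Cap}(\mathcal X')}{1-\eta}.$$
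Optimizing over $\eta$ gives (11).

Let $\mathcal F$ consist of the functions
$$g(x)=\int_0^x\frac{(x-z)^{k-1}}{(k-1)!}\,\varphi(z)\,dz,\qquad\|\varphi\|_{L_p[0,1]}\le1,$$
with $\varphi\ge0$ in the shape-constrained case. Put $c(T)=\mathrm{Cap}(T^{k+1/2}\mathcal F)$. After rescaling time, $c(T)$ is the capacity of the functions on $[0,T]$ that have zero initial conditions and $\|g^{(k)}\|_p\le T^{1/p}$.

Concatenate independent admissible derivatives $\varphi_1$ on $[0,T]$ and $\varphi_2$ on $[T,T+T']$. The result is admissible on $[0,T+T']$, and its noisy observation $Y$ satisfies
$$I(\varphi_1,\varphi_2;Y)\ge I(\varphi_1;Y_{[0,T]})+I(\varphi_2;Y_{[T,T+T']}\mid\varphi_1).$$
Given $\varphi_1$, its polynomial contribution on the second interval can be subtracted. Thus $c(T+T')\ge c(T)+c(T')$. By Fekete's lemma,
$$\frac{2c(T)}T\longrightarrow\kappa:=\sup_{T>0}\frac{2c(T)}T .$$

To compare with $\Theta$, embed $\mathbb R^n$ isometrically in $L_2[0,1]$ by $\theta\mapsto\sqrt n\,\theta_{\lceil nx\rceil}$. Given $\varphi$, put
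$$u_i=C_nn^{1-k}\int_{(i-1)/n}^{i/n}\varphi,\qquad\tilde\theta_t=\sum_{i=1}^t\binom{t-i+k-1}{k-1}u_i .$$
By Jensen's inequality, $\varphi\mapsto u$ maps the unit $L_p$ ball onto the $\ell_p$ ball of radius $C_nn^{1/p-k}$, and likewise for their nonnegative parts. The terms with $i\le k$ form a polynomial in $t$. So the sequences $\tilde\theta$ and the members of $\Theta$ agree up to polynomials of degree less than $k$ and norm $n^{O(1)}$. These polynomials have capacity $O(\log n)$.

For $x$ in the $t$-th subinterval and $z$ in the $i$-th, the discrete kernel $n^{1-k}\binom{t-i+k-1}{k-1}\mathbf 1\{i\le t\}$ differs from the continuous one by at most $O(1/n)+\mathbf 1\{i=t\}$. Hence the embedded $\tilde\theta$ is within $O(C_n)$ of $\sqrt nC_ng=M_n^{k+1/2}g$. A set of radius $O(C_n)$ has capacity $O(C_n^2)$. By (11) and (A3),
$$\big|\sqrt{\mathrm{Cap}(\Theta)}-\sqrt{c(M_n)}\big|\lesssim C_n+\sqrt{\log n}=o(\sqrt{M_n}).$$
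Thus $2\,\mathrm{Cap}(\Theta)/M_n\to\kappa$. Since $R^F(\Theta)$ has order $M_n$, part (a) shows that $0<\kappa<\infty$.

**(c)** This is the classical water-filling calculation. For $p=2$, the set $T^{k+1/2}\mathcal F$ is an ellipsoid with semi-axes $a_j=T^{k+1/2}s_j$, where $s_j\sim(\pi j)^{-k}$ (Kolmogorov, 1936). If the constraint is imposed only in mean square, the information is maximized by independent Gaussian coordinates. Their variances are $P_j=(\mu a_j^2-1)_+$, with $\mu$ fixed by $\sum_jP_j/a_j^2=1$. If $j_*$ of these variances are positive, Riemann sums give
$$\frac{2k}{2k+1}\,\pi^{2k}j_*^{2k+1}\sim T^{2k+1},\qquad\sum_j\log(1+P_j)\sim2kj_* .$$
This yields the stated value as an upper bound on $\kappa_{k,2}$.

Under this Gaussian prior, the covariance of $\varphi$ has trace 1 and operator norm $\max_jP_j/a_j^2=O(1/j_*)$. By the Gaussian Poincaré inequality, the variances of $\|\varphi\|_2$ and $\|\varphi\|_1$ tend to zero. Their means are at most $1$ and $\sqrt{2/\pi}$, respectively.

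Fix $\eta>0$, and condition on neither norm exceeding its bound by more than $\eta$. The excluded event has probability $q\to0$, and conditioning lowers the information by at most
$$\log2+\frac q2\sum_j\log(1+P_j/q)=o(j_*).$$
Multiplying the radius by $a$ replaces $T$ by $a^{2/(2k+1)}T$. Letting $\eta\to0$ gives the matching lower bound on $\kappa_{k,2}$ and the stated bound on $\kappa_{k,1}$. ∎

### D.2 Proof of Proposition 3

Suppose $R^S(\Theta_n)\ge c_0M_n$. Take a least favorable prior for smoothing, which exists by compactness. Let $\Sigma$ be the error covariance matrix of its posterior mean, so that $\operatorname{tr}\Sigma=R^S(\Theta_n)$.

The score of the marginal law of $y$ is $-\mathbb E[z\mid y]$, so its Fisher information matrix is $\mathrm{Id}-\Sigma$. Stam's inequality states that a law with Fisher information matrix $\mathsf J$ has differential entropy at least $\frac12\log\det(2\pi e\,\mathsf J^{-1})$ (Dembo, Cover and Thomas, 1991). Together with (1), this gives
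$$R^F(\Theta_n)\ge2I(\theta;y)\ge-\log\det(\mathrm{Id}-\Sigma)\ge\operatorname{tr}\Sigma+\tfrac12\operatorname{tr}\Sigma^2 .\tag{12}$$

We now show that half of the error lies in $O(M_n)$ dimensions. Take a power of two $w\in(w_n/2,w_n]$. Let $V_v$ be the space of sequences that are polynomial of degree less than $k$ on each dyadic interval of length $v$. The orthogonal complement of $V_v$ in $V_{v/2}$ has an orthonormal basis with at most $k$ vectors supported in each such interval. By (F2), the coefficients of $\theta$ in this basis have $\ell_1$ norm
$$O\big(v^{k-1/2}\|D^k\theta\|_1\big)=O\big(M_n\sqrt{v/w}\big).$$

Soft thresholding at level $\tau$ estimates a coefficient $\alpha$ with risk at most $e^{-\tau^2/2}+\min(\alpha^2,1+\tau^2)$ (Johnstone, 2019, Chapter 8). This is at most $e^{-\tau^2/2}+(1+\tau)|\alpha|$. Let $B$ be a large power of two, and use $\tau=\log(w/v)$ at each level $v\le w/B$. If $\Pi$ is the projection onto $V_{w/B}$, this estimates $(\mathrm{Id}-\Pi)\theta$ with risk $O(M_nB^{-1/2}\log B)$, uniformly over $\Theta_n$. The posterior mean does at least as well on average.

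For a large enough fixed $B$, we therefore have $\operatorname{tr}(\Pi\Sigma)\ge c_0M_n/2$ and $\operatorname{rank}\Pi\lesssim BM_n$. By Cauchy–Schwarz,
$$\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Pi\Sigma)^2}{\operatorname{rank}\Pi}\gtrsim\frac{c_0^2M_n}{B}.$$
Since $R^S(\Theta_n)\lesssim M_n$ by (3), inequality (12) proves the claim. The classes of Theorem 2(b) satisfy the hypothesis by (10). ∎

### D.3 Proof of Corollary 2

Write $\ell=\ell_n$. Each $\theta^\pi$ has the same law as $\theta$. Applying Proposition 1 to the Bayes forecaster therefore gives $2\,\mathbb E\,\mathcal I_m(\theta)\le R_{\rm Bayes}$.

Fix $a\ge1$. Take a power of two $w\in(\ell/(2a),\ell/a]$, and a power of two $m$ of order $w\sqrt{\log(n/w)}$. Extend $\theta$ by zero to $t\le0$. Let $f_t$ be the value at $t$ of the least squares polynomial of degree less than $k$ fitted to $\theta_{t-w},\dots,\theta_{t-1}$.

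This fit is a convolution, so it commutes with $D^k$. By (F1), $D^kf_t$ is a combination of at most $w$ differences of $\theta$, with coefficients $O(1/w)$. By (F1) and (F2), $\theta_t-f_t$ is a combination of at most $w$ differences, with coefficients $O(w^{k-1})$. The differences are independent and centered, so
$$\mathbb EM\lesssim\frac nw+\frac{nw^{k-1}}{\ell^k}\lesssim\frac{an}{\ell},\qquad\mathbb E\|\theta-f\|_2^2\lesssim\frac{nw^{2k-1}}{\ell^{2k}}\le\frac n{a\ell},\qquad\mathbb E\,\mathcal E=o(n/\ell).$$

With $a=1$, bound (3) gives $R_{\rm Bayes}\lesssim n/\ell$. For general $a$, bound (2) and Minkowski's inequality give
$$\sqrt{\mathbb ER_Q(\theta)}\le\sqrt{(1+\epsilon)R_{\rm Bayes}+O(\epsilon an/\ell)+o(n/\ell)}+O\big(\sqrt{n/(a\ell)}\big).$$
Let $n\to\infty$, then $\epsilon\to0$, and finally $a\to\infty$. ∎
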